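\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\X}{\mathbf X}
\newcommand{\T}{\mathbf T}
\newcommand{\A}{\mathbf A}
\newcommand{\z}{\mathbf z}
\newcommand{\tr}{\mathrm{tr}}

\title{Combined structures in covariance estimation: optimal rates for sparse Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a Toeplitz covariance matrix with a sparse first column of unknown support can be estimated in operator norm. For distributions with the convex concentration property, we find the minimax error up to absolute constants for every sample size $n\ge2$, dimension $p$, bandwidth, and $\ell_q$-sparsity level $s\ge2$, $0\le q<1$. One polynomial-time estimator attains it without knowing the sparsity or the bandwidth. For $s$-sparse matrices of bandwidth $p/2$ the rate is $s\sqrt{\log(1+p\log(p)/s^2)/(np)}$. Without any band restriction it is $\sqrt{\log(s)/n}$, independently of the dimension. This improves the thresholding theorem of Maly, Yang, Dirksen, Rauhut, and Caire by up to a polynomial factor and removes its bandedness requirement. Our lower bound also shows that the square-root dependence on $s$ which they expected is impossible.
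\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies $\X^1,\dots,\X^n$ of a mean-zero random vector $\X\in\R^p$ and wish to approximate $\bS=\E[\X\X^\top]$ in operator norm. In the absence of prior information this takes $n\gtrsim p$ samples. Two kinds of structure are known to help. If $\bS$ is sparse, one can threshold the sample covariance matrix \cite{BL}. If $\bS$ is Toeplitz, one can average it along its diagonals \cite{CRZ}.

Maly, Yang, Dirksen, Rauhut, and Caire \cite{MYDRC} showed that the two gains can be combined. Let $\bS$ be Toeplitz with at most $s$ non-zero entries in its first column, all of them in the upper half of that column. For suitably normalized $\X$, averaging followed by thresholding then has an error of order at most
\begin{align}\label{eq:old}
s\sqrt{\frac{\log(p)}{np}}.
\end{align}
They point out two drawbacks. The matrix has to be close to a banded one, and the bound is linear in $s$, whereas a known support leads to $\sqrt s$.

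We settle both points by computing the minimax error. In the situation just described, and for $2\le s\le p$, it is of order
\begin{align}\label{eq:half}
\min\left\{1,\ s\sqrt{\frac{\log(1+p\log(p)/s^2)}{np}}\right\}.
\end{align}
Hence \eqref{eq:old} cannot be improved for $s\le p^{1/2-\varepsilon}$, but it is too large by a factor $s/\sqrt p$ once $s\ge\sqrt{p\log(p)}$. If the non-zero entries may lie anywhere in the first column, the minimax error is of order
\begin{align}\label{eq:full}
\min\left\{1,\ \sqrt{\frac{\log(s)}{n}}\right\}.
\end{align}
For a small accuracy $\varepsilon$, a number of samples of order $\varepsilon^{-2}\log(s)$ is thus necessary and sufficient in every dimension. Both rates are instances of one formula, which covers all bandwidths and approximately sparse matrices as well.

\subsection{Outline and Notation}

Section \ref{sec:motivation} recalls the result we improve and related work. Section \ref{sec:upper} introduces the estimator and proves its error bound. Section \ref{sec:lower} proves the matching lower bound.

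Throughout, $p\ge2$ and $[p]=\{1,\dots,p\}$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\simeq$ always refer to absolute constants. We write $\|\cdot\|$ for the \emph{operator norm}, $\|\cdot\|_F$ for the \emph{Frobenius norm}, and $\|Z\|_{L_t}=(\E|Z|^t)^{1/t}$. The vector $\z_S$ agrees with $\z$ on $S$ and vanishes elsewhere. We use the convention $0^0=0$.

It is convenient to label the diagonals of a matrix by their \emph{length}. For $\z\in\R^p$, let $\T(\z)$ be the symmetric Toeplitz matrix
\begin{align*}
[\T(\z)]_{a,b}=z_{p-|a-b|},\qquad a,b\in[p].
\end{align*}
So $z_p$ fills the main diagonal and $z_1$ sits in two corners. Bounding row sums gives $\|\T(\z)\|\le2\|\z\|_1$. The \emph{banding operator} $\mathbb B_w$ sets all entries with $|a-b|>w$ to zero. The \emph{diagonal averages} of a subsample $(\X^l)_{l\in\mathcal L}$ are
\begin{align*}
\frac1{|\mathcal L|\,k}\sum_{l\in\mathcal L}\sum_{a=1}^kX^l_aX^l_{a+p-k},\qquad k\in[p].
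\end{align*}
If $\bS=\T(\bth)$, they form an unbiased estimate of $\bth$. Finally, we set $\phi(x)=\sqrt x+x$. This function is increasing and subadditive, and
\begin{align}\label{eq:phi}
\sum_i\phi(x_i)\le\sum_i\sqrt{x_i}+\Big(\sum_i\sqrt{x_i}\Big)^2 .
\end{align}

\section{Motivation --- Unknown lags}\label{sec:motivation}

A stationary signal may be correlated at only a few lags, and these need not be small. Kabanava and Rauhut \cite{KR} mention spectrum sensing of OFDM signals as an example. As in \cite{KR,MYDRC}, we work with the following class of distributions.

\begin{definition}
A random vector $\X\in\R^p$ has the \emph{convex concentration property} with constant $K$ if every convex $1$-Lipschitz function $f$ satisfies $\E|f(\X)|<\infty$ and
\begin{align*}
\Pr\big[|f(\X)-\E f(\X)|\ge x\big]\le2e^{-x^2/K^2}\qquad\text{for all }x>0.
\end{align*}
\end{definition}

The distribution $\mathcal N(\boldsymbol 0,\bS)$ has this property with $K^2=2\|\bS\|$. In general, integrating the tails of linear functions gives $\|\bS\|\le2K^2$. For $q\in[0,1)$, $s>0$, and $w\in[p-1]$, we consider the approximately sparse Toeplitz matrices of bandwidth $w$,
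\begin{align*}
\mathcal U(q,s,w)=\Big\{\T(\z)\colon\ \sum_{k=1}^p|z_k/K^2|^q\le s,\quad z_k=0\text{ for }k<p-w\Big\}.
\end{align*}
The choice $w=p-1$ imposes no band restriction.

\paragraph{Known and unknown supports.} Let $K=1$, $q=0$, and $w\le p/2$. If the support is known, masking the diagonal averages gives an expected error of order $\phi(s\log(p)/(np))$ \cite[Corollary 3]{KR}. For an unknown support, the best guarantee we are aware of is the following one, which we state for $K=1$.

\begin{theorem}[{\cite[Theorem 3.7]{MYDRC}}]\label{thm:old}
Let $\X$ be mean-zero, have the convex concentration property with constant $1$, and have covariance $\bS\in\mathcal U(q,s,p-1)$. Fix $\alpha\in[1/p,1)$ and $d>1$, and put $w_0=\lfloor\alpha p\rfloor-1$. Let $\hat\bS$ be obtained from the diagonal averages by banding with $\mathbb B_{w_0}$ and hard thresholding at a suitable level $\tau\simeq\sqrt{d\log(p)/((1-\alpha)np)}$. Then, with probability at least $1-(2\alpha p)^{-(d-1)}$,
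\begin{align*}
\|\hat\bS-\bS\|\lesssim s\left(\frac{d\log(p)}{(1-\alpha)np}\right)^{\frac{1-q}2}+\|\mathbb B_{w_0}(\bS)-\bS\|.
\end{align*}
\end{theorem}

Xiao and Wu \cite{XW} had earlier studied thresholded autocovariances of a single time series. Minimax rates for Toeplitz matrices are known under smoothness or decay assumptions \cite{CRZ,KK}. Testing and support recovery for sparse Toeplitz matrices are treated in \cite{BBS}, and quantized samples in \cite{XY}. For sparse matrices without Toeplitz structure, Cai and Zhou \cite{CZ} proved that a linear dependence on $s$ is optimal. Their construction perturbs the rows separately, so it does not apply to Toeplitz matrices.

\paragraph{Linear functionals.} Testing $\T(\bth)$ against the constant vector produces a weighted sum of the entries of $\bth$. Our problem is therefore related to estimating the sum of an $s$-sparse vector in $\R^p$ observed in independent standard Gaussian noise. Following Cai and Low \cite{CL}, Collier, Comminges, and Tsybakov \cite{CCT} found the rate $s\sqrt{\log(1+p/s^2)}$ for that problem. With Verzelen \cite{CCTV} they showed that it becomes $s\sqrt{\log(1+p\log(p)/s^2)}$ when $s$ is unknown. These works suggest the transition near $s=\sqrt p$, and we borrow from them the idea of keeping coordinates below the universal threshold. In \eqref{eq:half} the inner logarithm has another origin. It is present even for known $s$, and it reflects the unknown frequency at which the error is largest. Moreover, our noise is dependent and non-Gaussian, and its variance changes by a factor $p$ between the main diagonal and the corners.

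\section{Estimation of sparse Toeplitz covariance matrices}\label{sec:upper}

\subsection{An adaptive estimator}

The estimator takes as inputs the constant $K$, a confidence parameter $t\in\N$, and an optional maximal bandwidth $w_0\in\{0,\dots,p-1\}$. The default is $w_0=p-1$. Let $n\ge2$ and $D=\{p-w_0,\dots,p\}$.

\begin{enumerate}
\item[(i)] \textit{Splitting:} Let $\mathbf y'$ be the vector of diagonal averages of the first $\lfloor n/2\rfloor$ samples and $\mathbf y$ that of the remaining ones.

\item[(ii)] \textit{Cells and groups:} Partition $D$ into the outer and inner \emph{cells of order} $j\ge0$,
\begin{align*}
O_j&=\{k\in D\colon k\le p/2,\ 2^j\le k<2^{j+1}\},\\
I_j&=\{k\in D\colon k>p/2,\ 2^j\le p+1-k<2^{j+1}\}.
\end{align*}
A cell of order $j$ has at most $2^j$ elements. We collect the cells into \emph{groups} $G$, each equipped with two numbers $J_G$ and $\nu_G$:
\begin{align*}
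G&=\textstyle\bigcup_{j<t}O_j, & J_G&=t, & \nu_G&=1,\\
G&=\textstyle\bigcup_{2^{i-1}t\le j<2^it}O_j\quad(i\ge1), & J_G&=2^it, & \nu_G&=1,\\
G&=I_j\quad(j\ge0), & J_G&=j+t, & \nu_G&=2^{j+2}/p.
\end{align*}
Empty groups are discarded, so that $\nu_G\le4$. Note that $j<J_G\le t+2j$ for every cell of order $j$ in $G$.

\item[(iii)] \textit{Candidate masks:} For $\beta\in[0,1]$, select in each cell of order $j$ the $\lfloor\beta2^j\rfloor$ indices with largest $|y'_k|$, or the whole cell if it has fewer elements. Ties are broken by index. Let $S_G(\beta)$ be the set of selected indices in $G$; it increases with $\beta$. Put
\begin{align*}
\T_G(\beta)=\T(\mathbf y_{S_G(\beta)}),\qquad V_G(\beta)=3C_1K^2\,\phi\Big(\frac{\beta\nu_GJ_G}{n}\Big),
\end{align*}
where $C_1$ is the absolute constant of Lemma \ref{lem:mask}.

\item[(iv)] \textit{Choice of masks:} On the grid $\mathcal B_G=\{0\}\cup\{2^{-i}\colon0\le i\le J_G\}$, let $\hat\beta_G$ minimize
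\begin{align*}
\mathrm{crit}_G(\beta)=2V_G(\beta)+\max_{\beta'\in\mathcal B_G,\ \beta'\ge\beta}\big(\|\T_G(\beta')-\T_G(\beta)\|-2V_G(\beta')\big)_+ .
\end{align*}
Set $\tilde\bS_n=\sum_G\T_G(\hat\beta_G)$. Return $\hat\bS_n^{\rm ad}=\tilde\bS_n$ if $\|\tilde\bS_n\|\le4K^2$, and $\hat\bS_n^{\rm ad}=\boldsymbol 0$ otherwise.
\end{enumerate}

The running time is polynomial in $n$, $p$, and $t$. Selecting on one copy of the data and estimating on another is a familiar device for sparse functionals, see, e.g., \cite{CCT2}. Step (iv) is a rule of Goldenshluger--Lepski type \cite{GL}.

To state the error bound, we associate with $(q,s,w)$ the quantities
\begin{gather*}
m=p-w,\qquad N=\min\{m,w\},\qquad\kappa=\max\{1,s(nm)^{q/2}\},\\
L=\log\Big(e+\frac{N\log(2N)}{\kappa^2}\Big),\qquad\Gamma=\frac{\log\big(1+(1-q)s^2n^q\big)}{1-q}.
\end{gather*}
Here $m$ is the length of the shortest admissible diagonal, and $\kappa$ is the effective sparsity at its noise level. For $t\ge0$, define
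\begin{align}\label{eq:Psi}
\Psi_t(q,s,w)=\min\left\{1,\ s\Big(\frac{L+t}{nm}\Big)^{\frac{1-q}2},\ \sqrt{\frac{w(\log(2w)+t)}{np}},\ \sqrt{\frac{\Gamma+t}{n}}\right\}.
\end{align}

\begin{theorem}\label{thm:upper}
Let $n\ge2$. Let $\X$ be mean-zero, have the convex concentration property with constant $K$, and have a Toeplitz covariance matrix $\bS$. With probability at least $1-2e^{-t}$,
\begin{align}\label{eq:main}
\|\hat\bS_n^{\rm ad}-\bS\|\le CK^2\,\Psi_t(q,s,w)+\|\mathbb B_{w_0}(\bS)-\bS\|
\end{align}
holds simultaneously for all $q\in[0,1)$, $s>0$, and $w\in[p-1]$ such that $\mathbb B_{w_0}(\bS)\in\mathcal U(q,s,w)$. If in addition $w=w_0$ and $s\ge1$, the right-hand side of \eqref{eq:main} also bounds $\E\|\hat\bS_n^{\rm ad}-\bS\|$.
\end{theorem}

For the default $w_0=p-1$ the last term in \eqref{eq:main} vanishes, and the estimator uses none of $q$, $s$, and $w$. For $s\ge2$ we have $\Psi_1\simeq\Psi_0$, and Theorem \ref{thm:lower} shows that this rate is optimal. With $q=0$, the choices $w=\lfloor p/2\rfloor$ and $w=p-1$ give \eqref{eq:half} and \eqref{eq:full}.

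\paragraph{Comparison with thresholding.} Take $w_0=\lfloor\alpha p\rfloor-1$, $w=\max\{w_0,1\}$, and $t=\lceil d\log(2p)\rceil$. Then $m\ge(1-\alpha)p$ and $L\lesssim\log(p)$, so the second term of \eqref{eq:Psi} alone recovers the guarantee of Theorem \ref{thm:old}. The last two terms can be much smaller. For $q=0$, $\alpha=1/2$, and $s\simeq p$, the gain is a factor $\sqrt p$.

This gain requires a new estimator. Let $K=1$, $\alpha=1/2$, $8\le s\le p/2$, and let $n$ be so large that the threshold in Theorem \ref{thm:old} satisfies $s\tau\le1/2$. Consider Gaussian samples whose covariance equals $1/4$ at lag zero, $\tau/4$ at the lags $1,\dots,s-1$, and zero at all other lags. The proof in \cite{MYDRC} works on the event that all diagonal averages in the band are accurate up to $\tau/\sqrt2$. On this event thresholding deletes every off-diagonal entry. Testing against the constant vector then shows that its error is at least $(s-1)\tau/4-\tau/\sqrt2$, which is of order at least \eqref{eq:old}.

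\subsection{Fixed masks}

By rescaling, we assume $K=1$ in all proofs. We write $\bS=\T(\bth)$, $\bxi=\mathbf y-\bth$, and $\bxi'=\mathbf y'-\bth$.

The usual way to bound $\|\T(\z)\|$ is through the supremum of the associated trigonometric polynomial. Near the corners this loses logarithmic factors, and we use a square function instead. Let $B_j=\{k\in[p]\colon2^j\le k<2^{j+1}\}$ and
\begin{align*}
f_j(\omega)=\sum_{k\in B_j}z_ke^{\mathrm ik\omega},\qquad Q(\z)=\sup_{\omega\in\R}\Big(\sum_{j\ge0}|f_j(\omega)|^2\Big)^{1/2}.
\end{align*}
Let $\mathbf U(\z)$ be the upper triangular part of $\T(\z)$, including the diagonal. Reversing the order of its columns gives the symmetric Hankel matrix $\mathbf H(\z)=[z_{a+b-1}]_{a,b\in[p]}$, where $z_k=0$ for $k>p$. The next lemma is a matrix form of the classical link between Hankel operators, BMO, and square functions. That link was applied to random series in \cite{Sledd,NP}. We include a direct proof.

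\begin{lemma}\label{lem:square}
For all $\z\in\R^p$, we have $\|\mathbf U(\z)\|\le5Q(\z)$ and $\|\T(\z)\|\le15Q(\z)$.
\end{lemma}

\begin{proof}
Write $Q=Q(\z)$ and $\mathbf H_j=\mathbf H(\z_{B_j})$. The entries of $\mathbf H_j\mathbf x$ are Fourier coefficients of $f_j(\omega)\sum_bx_be^{-\mathrm i(b-1)\omega}$. Parseval's identity gives
\begin{align*}
\sum_j\|\mathbf H_j\mathbf x\|_2^2\le Q^2\|\mathbf x\|_2^2,
\end{align*}
and in particular $\|\mathbf H_j\|\le Q$. Let $\mathbf P_j$ be the coordinate projection onto $\{a\colon2^{j-1}<a<2^{j+1}\}$. Every coordinate lies in at most two of these sets. If $a+b-1\in B_j$, then $2^{j-1}<\max\{a,b\}<2^{j+1}$. Therefore $\mathbf H_j=\mathbf P_j\mathbf H_j+\mathbf H_j\mathbf P_j-\mathbf P_j\mathbf H_j\mathbf P_j$. For unit vectors $\mathbf x,\mathbf v$, the Cauchy--Schwarz inequality yields
\begin{align*}
|\mathbf x^\top\mathbf H(\z)\mathbf v|
&\le\sum_j\big(\|\mathbf P_j\mathbf x\|_2\|\mathbf H_j\mathbf v\|_2+\|\mathbf H_j\mathbf x\|_2\|\mathbf P_j\mathbf v\|_2+Q\|\mathbf P_j\mathbf x\|_2\|\mathbf P_j\mathbf v\|_2\big)\\
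&\le(2\sqrt2+2)Q.
\end{align*}
This proves the first bound. The second follows from $\T(\z)=\mathbf U(\z)+\mathbf U(\z)^\top-z_p\mathbf I$ and $|z_p|\le\|\mathbf U(\z)\|$.
\end{proof}

Our probabilistic input is Adamczak's Hanson--Wright inequality \cite[Theorem 2.3]{Ada}. It states that, for every $\A\in\R^{p\times p}$, the variable $Z=\X^\top\A\X-\E[\X^\top\A\X]$ satisfies
\begin{align*}
\Pr[|Z|\ge x]\le2\exp\big(-c\min\{x^2/\|\A\|_F^2,\ x/\|\A\|\}\big),\qquad x>0.
\end{align*}
Thus $Z$ is sub-gamma with variance factor $C\|\A\|_F^2$ and scale $C\|\A\|$; see \cite[Theorem 2.3]{BLM} and the proof of \cite[Theorem 3]{KR}. The average $\bar Z$ of at least $n/3$ independent copies of $Z$ consequently obeys
\begin{align}\label{eq:HW}
\Pr\Big[|\bar Z|>C\Big(\|\A\|_F\sqrt{\frac xn}+\|\A\|\frac xn\Big)\Big]\le2e^{-x}.
\end{align}
For real coefficients $g_k$, the sums $\sum_kg_k\xi_k$ and $\sum_kg_k\xi'_k$ are such averages, with $\A=\mathbf U((g_k/k)_k)$. By Lemma \ref{lem:square}, this matrix satisfies
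\begin{align}\label{eq:norms}
\|\A\|_F^2=\sum_k\frac{g_k^2}k,\qquad\|\A\|^2\le25\sum_j\Big(\sum_{k\in B_j}\frac{|g_k|}k\Big)^2.
\end{align}
For a single coordinate and all $x>0$, $\ell\ge1$, we obtain
\begin{align}\label{eq:single}
\Pr\Big[|\xi'_k|>C\phi\Big(\frac x{nk}\Big)\Big]\le2e^{-x},\qquad\|\xi'_k\|_{L_\ell}\lesssim\phi\Big(\frac\ell{nk}\Big).
\end{align}

\begin{lemma}\label{lem:mask}
There is an absolute constant $C_1$ with the following property. Let $J\in\N$ and $\nu>0$. Let $S\subset[p]$ be a fixed set that is contained in an interval of $2^J$ consecutive integers and satisfies $|S\cap B_j|\le\nu2^j$ for all $j$. Then
\begin{align*}
\Pr\Big[\|\T(\bxi_S)\|>C_1\phi\Big(\frac{\nu x}n\Big)\Big]\le e^{-x}\qquad\text{for all }x\ge J.
\end{align*}
\end{lemma}

\begin{proof}
The set $S$ meets at most $J+1$ of the blocks $B_j$. Collect the corresponding polynomials $f_j$ of $\z=\bxi_S$ in a function $\mathbf f$ with values in $\mathbb C^{J+1}$. Up to a unimodular factor, $\mathbf f$ is a trigonometric polynomial of degree less than $2^J$. By Bernstein's inequality for its derivative, $\|\mathbf f(\cdot)\|_2$ is Lipschitz with constant $2^JQ(\bxi_S)$. Hence $Q(\bxi_S)$ is at most twice the maximum of $\|\mathbf f\|_2$ over $2^{J+3}$ equispaced points of $[0,2\pi)$. Choose also a $\frac12$-net of the unit sphere of $\mathbb C^{J+1}$ with at most $5^{2J+2}$ elements. Then
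\begin{align*}
Q(\bxi_S)\le4\max_{\omega,\mathbf u}\mathrm{Re}\langle\mathbf f(\omega),\mathbf u\rangle,
\end{align*}
where the maximum runs over at most $200\cdot50^J$ pairs of a grid point and a net point.

For each pair, $\mathrm{Re}\langle\mathbf f(\omega),\mathbf u\rangle=\sum_{k\in S}g_k\xi_k$ with $|g_k|\le|u_j|$ on $S\cap B_j$. By \eqref{eq:norms}, the associated matrix has $\|\A\|_F^2\le\nu$ and $\|\A\|\le5\nu$. Apply \eqref{eq:HW} with $11x$ in place of $x$. Since $400\cdot50^J\le e^{10x}$, a union bound and Lemma \ref{lem:square} finish the proof.
\end{proof}

\subsection{Data-driven masks}

We measure what a candidate mask misses by
\begin{align*}
W_G(\beta)=2\|\bth_{G\setminus S_G(\beta)}\|_1,
\end{align*}
and we define the deterministic quantity
\begin{align*}
R_G=\min_{\beta\in[0,1]}\big\{V_G(\beta)+\|W_G(\beta)\|_{L_t}\big\}.
\end{align*}
The minimum exists because $V_G$ is increasing and $S_G$ is a right-continuous step function of $\beta$. Clearly $R_G\le V_G(1)$ and $R_G\le2\|\bth_G\|_1$.

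The proof of Theorem \ref{thm:upper} rests on three further lemmas. The first shows that step (iv) achieves the error $\sum_GR_G$. The other two bound this sum.

\begin{lemma}\label{lem:oracle}
With probability at least $1-2e^{-t}$,
\begin{align*}
\|\tilde\bS_n-\mathbb B_{w_0}(\bS)\|\le10\sum_GR_G.
\end{align*}
Moreover, $\E\|\tilde\bS_n-\mathbb B_{w_0}(\bS)\|\le10\sum_GR_G+C/\sqrt{n(p-w_0)}$.
\end{lemma}

\begin{proof}
Fix a group $G$ and set
\begin{align*}
\zeta_G=\max_{\beta\in\mathcal B_G}\big(\|\T(\bxi_{S_G(\beta)})\|-V_G(\beta)\big)_+.
\end{align*}
For $\beta\le\beta'$ in $\mathcal B_G$, the masks are nested, and hence
\begin{align*}
\|\T_G(\beta)-\T(\bth_G)\|&\le V_G(\beta)+\zeta_G+W_G(\beta),\\
\|\T_G(\beta')-\T_G(\beta)\|&\le2V_G(\beta')+2\zeta_G+W_G(\beta).
\end{align*}
The second line implies $\mathrm{crit}_G(\hat\beta_G)\le\mathrm{crit}_G(\beta)\le2V_G(\beta)+2\zeta_G+W_G(\beta)$. If $\hat\beta_G\ge\beta$, we use the first line at $\hat\beta_G$, together with $2V_G(\hat\beta_G)\le\mathrm{crit}_G(\hat\beta_G)$ and $W_G(\hat\beta_G)\le W_G(\beta)$. If $\hat\beta_G<\beta$, we use it at $\beta$, together with $\|\T_G(\beta)-\T_G(\hat\beta_G)\|\le\mathrm{crit}_G(\hat\beta_G)+2V_G(\beta)$. In both cases the error of $\T_G(\hat\beta_G)$ is at most $5V_G(\beta)+2W_G(\beta)+3\zeta_G$.

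A value $\beta<2^{-J_G}$ gives the same empty mask as $\beta=0$. Any other $\beta\in[0,1]$ can be rounded up to the grid, which at most doubles $V_G$ and does not increase $W_G$. Thus
\begin{align}\label{eq:pathwise}
\|\T_G(\hat\beta_G)-\T(\bth_G)\|\le10V_G(\beta)+2W_G(\beta)+3\zeta_G\qquad\text{for all }\beta\in[0,1].
\end{align}

The masks depend only on $\mathbf y'$, which is independent of $\bxi$. Conditionally on $\mathbf y'$, Lemma \ref{lem:mask} applies to $S_G(\beta)$ with $J=J_G$ and $\nu=\beta\nu_G$. For outer groups this is immediate. For $G=I_j$, note that $|S_G(\beta)|\le\beta2^j$ and that every block $B_i$ meeting $G$ has $2^i>p/4$. We use the lemma at level $3J_G+x$ and take a union bound over the $J_G+1$ non-zero grid points. As $\phi$ is subadditive, this gives
\begin{align}\label{eq:zeta}
\Pr\big[\zeta_G>C_1\phi(\nu_Gx/n)\big]\le e^{-2J_G-x},\qquad x\ge0.
\end{align}
The integers $J_G$ are at least $t$, and each value is taken at most twice. So all $\zeta_G$ vanish, except with probability at most $2e^{-2t}/(1-e^{-2})\le e^{-t}$.

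Let $\beta_G$ attain $R_G$. By the inequalities of Minkowski and Markov, we have $\sum_GW_G(\beta_G)\le e\sum_G\|W_G(\beta_G)\|_{L_t}$, except with probability at most $e^{-t}$. Since $\sum_G\T(\bth_G)=\mathbb B_{w_0}(\bS)$, summing \eqref{eq:pathwise} proves the first claim.

Integrating \eqref{eq:zeta} gives $\E\zeta_G\lesssim e^{-2J_G}\sqrt{\nu_G/n}$. The sum over inner groups is $\lesssim1/\sqrt{np}$. Every non-empty outer group has $2^{J_G}>p-w_0$, so the sum over outer groups is $\lesssim1/\sqrt{n(p-w_0)}$. Taking expectations in \eqref{eq:pathwise} proves the second claim.
\end{proof}

The next lemma does not need any independence between the coordinates of $\bxi'$.

\begin{lemma}\label{lem:miss}
Let $E$ be a cell of order $j$ in a group $G$. Let $\ell\ge t$ and $\tau\in(0,1]$ satisfy $nk\tau^2\ge\ell/2$ for all $k\in E$, and put $h_E=|\{k\in E\colon|\theta_k|>\tau\}|$. If $\min\{1,2e^{-\ell}+2^{1-j}h_E\}\le\beta\le1$, then for all $q\in[0,1)$,
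\begin{align*}
\Big\|\sum_{k\in E\setminus S_G(\beta)}|\theta_k|\Big\|_{L_t}\lesssim\tau^{1-q}\sum_{k\in E}|\theta_k|^q.
\end{align*}
\end{lemma}

\begin{proof}
Let $u=\lfloor\beta2^j\rfloor$. We may assume $u<|E|$, since otherwise the whole cell is selected. In particular $\beta<1$. The integer $r=\lceil(u+1)/2\rceil$ then satisfies
\begin{align*}
r>\beta2^{j-1}\ge2^je^{-\ell}+h_E.
\end{align*}
Let $Z$ be the $r$-th largest of the numbers $|\xi'_k|$, $k\in E$. At most $h_E+r-1\le2r-2\le u$ indices of $E$ have $|y'_k|>\tau+Z$, so all of them are selected. An index that is not selected therefore satisfies $|\theta_k|\le\tau+Z+|\xi'_k|$.

By \eqref{eq:single}, $\|\xi'_k\|_{L_\ell}\lesssim\tau$ on $E$. Consequently,
\begin{align*}
\E Z^\ell\le\frac1r\sum_{k\in E}\E|\xi'_k|^\ell\le e^\ell(C\tau)^\ell.
\end{align*}
Since $t\le\ell$, the contribution of index $k$ to the sum has $L_t$-norm at most $\min\{|\theta_k|,C\tau\}\lesssim\tau^{1-q}|\theta_k|^q$. Minkowski's inequality concludes the proof.
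\end{proof}

\begin{lemma}\label{lem:sparse}
Let $\mathcal G$ be a family of groups whose union $D'$ satisfies $\T(\bth_{D'})\in\mathcal U(q,s,w)$. If
\begin{align*}
\rho:=s\Big(\frac{L+t}{nm}\Big)^{\frac{1-q}2}\le1,
\end{align*}
then $\sum_{G\in\mathcal G}R_G\lesssim\rho$.
\end{lemma}

\begin{proof}
Put $\ell=L+t$, $\tau=\sqrt{\ell/(nm)}$, and $h=s\tau^{-q}$, so that $\rho=h\tau$. At most $h$ entries of $\bth_{D'}$ exceed $\tau$ in modulus. If $h<1$, none does. Then $\|\bth_{D'}\|_1\le s\tau^{1-q}=\rho$ and we are done.

Assume from now on that $h\ge1$. Then $\tau\le1$ and $\kappa=h\ell^{q/2}$. From $e^L\ge N\log(2N)/\kappa^2$ and $e^{-t}(1+t/\log2)\le1$ we obtain
\begin{align}\label{eq:two}
t+\log(2N)\lesssim\ell+\log h,\qquad Ne^{-\ell}\big(t+\log(2N)\big)\le\kappa^2\le h^2\ell.
\end{align}
Groups with $\bth_G=\boldsymbol 0$ have $R_G=0$ and can be ignored. For the other groups in $\mathcal G$, we will choose $\beta_G$ such that Lemma \ref{lem:miss} applies, with this $\tau$, to every cell on which $\bth$ does not vanish. This gives
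\begin{align*}
\sum_G\|W_G(\beta_G)\|_{L_t}\lesssim s\tau^{1-q}=\rho.
\end{align*}
By \eqref{eq:phi} and $\rho\le1$, it then suffices to verify
\begin{align}\label{eq:goal}
\sum_G\sqrt{\beta_G\nu_GJ_G/n}\lesssim\rho.
\end{align}

\emph{Outer groups.} These occur only if $m\le p/2$, and then $N=m$. Let $j_0=\lfloor\log_2m\rfloor$. For an outer group $G$, let $j_0+d$ be the smallest order of a cell in $G$ on which $\bth$ does not vanish. The integers $d$ are non-negative, and distinct groups have distinct values of $d$. Choose
\begin{align*}
\beta_G=\min\big\{1,\ 2^{-d}(2e^{-\ell}+4h/m)\big\}.
\end{align*}
On a cell of order $j\ge j_0+d$ we have $k\ge2^j\ge2^{d-1}m$. Hence $nk\tau^2\ge2^{d-1}\ell\ge(\ell+d)/2$ and $2^{1-j}h\le2^{-d}\cdot4h/m$. So Lemma \ref{lem:miss} applies with $\ell+d$ in place of $\ell$. Using $J_G\le t+2(j_0+d)$, the bounds \eqref{eq:two}, and $\ell+\log h\le h\ell$, we get
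\begin{align*}
\frac{\beta_GJ_G}n\lesssim\frac{1+d}{2^d}\cdot\frac{(Ne^{-\ell}+h)(t+\log(2N))}{nm}\lesssim\frac{1+d}{2^d}\cdot\frac{h^2\ell}{nm}=\frac{1+d}{2^d}\,\rho^2.
\end{align*}
The square roots are summable in $d$, as required.

\emph{Inner groups.} Put $v=p/m\ge1$, and note that $w\le vN$. Only cells $I_j$ with $2^j\le w+1\le2vN$ occur. Let $h_j$ be the number of $k\in I_j$ with $|\theta_k|>\tau$, and choose
\begin{align*}
\beta_{I_j}=\min\{1,\ 2e^{-\ell}/v+2^{1-j}h_j\}.
\end{align*}
On $I_j$ we have $nk\tau^2\ge\ell v/2\ge(\ell+\log v)/2$. So Lemma \ref{lem:miss} applies with $\ell+\log v$ in place of $\ell$. Up to a constant, the inner groups contribute to \eqref{eq:goal} at most
\begin{align}\label{eq:inner}
\frac1{\sqrt{np}}\Big(\sum_j\sqrt{2^j(j+t)e^{-\ell}/v}+\sum_j\sqrt{h_j(j+t)}\Big).
\end{align}
Summing a geometric series and using \eqref{eq:two}, we bound the first sum by
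\begin{align*}
C\sqrt{Ne^{-\ell}\big(t+\log(2vN)\big)}\lesssim h\sqrt{\ell v}.
\end{align*}
For the second sum, \eqref{eq:two} shows that all occurring $j$ satisfy $j+t\le\Lambda:=C(\ell v+\log h)$. In particular, there are at most $\Lambda$ of them. The $h_j$ are integers with $\sum_jh_j\le h$, so the second sum is at most $\min\{h\sqrt\Lambda,\sqrt h\,\Lambda\}$. If $\log h\le\ell v$, the first expression is $\lesssim h\sqrt{\ell v}$. Otherwise the second one is $\lesssim\sqrt h\log h\lesssim h$. Altogether, \eqref{eq:inner} is $\lesssim h\sqrt{\ell v/(np)}=\rho$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\|\bS\|\le2$, the last operation in step (iv) guarantees $\|\hat\bS_n^{\rm ad}-\bS\|\le\min\{6,\|\tilde\bS_n-\bS\|\}$. In view of Lemma \ref{lem:oracle}, the bound \eqref{eq:main} follows once we prove the deterministic inequality
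\begin{align}\label{eq:det}
\min\Big\{1,\sum_GR_G\Big\}\lesssim\Psi_t(q,s,w)\qquad\text{whenever }\T(\bth_D)\in\mathcal U(q,s,w).
\end{align}
The bound in expectation follows as well. Indeed, $wm\ge p/2$, so that $1/\sqrt{nm}\lesssim\Psi_t(q,s,w)$ for $s\ge1$.

Denote the last three terms in \eqref{eq:Psi} by $\rho_1,\rho_2,\rho_3$. To prove \eqref{eq:det}, it suffices to show that $\sum_GR_G\lesssim\rho_i$ whenever $\rho_i$ is below a small absolute constant. For $\rho_1$ this is Lemma \ref{lem:sparse}.

For $\rho_2$ we use $R_G\le V_G(1)$ on the groups with $\bth_G\ne\boldsymbol 0$. The inner ones have $2^j\le w+1$, and
\begin{align*}
\sum_{2^j\le w+1}\sqrt{\frac{2^j(j+t)}{np}}\lesssim\rho_2.
\end{align*}
Outer ones exist only if $w\ge p/2$. Their values $J_G$ belong to a geometric progression and are at most $t+2\log_2p$, so $\sum_G\sqrt{J_G/n}\lesssim\rho_2$ for them as well. Now apply \eqref{eq:phi}.

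For $\rho_3$, put $\gamma=1-q$, $r=s^2n^q$, and $M=\lceil e^\Gamma\rceil$. Then $\log(2M)\lesssim\Gamma+t$. If $M>p/2$, we have $\rho_2\lesssim\rho_3$ and are done. Let $M\le p/2$. The groups containing an index $k<M$ are outer groups with $J_G\le t+2\log_2M$. As in the previous paragraph, their total contribution is $\lesssim\rho_3$.

To the remaining groups we apply Lemma \ref{lem:sparse} with bandwidth $p-M$, for which $m=N=M$. Since $M^\gamma\ge1+\gamma r$ and $\log(1+y)\ge y/(1+y)$,
\begin{align*}
x:=rM^{-\gamma}\le\frac r{1+\gamma r}\le\min\{\Gamma,1/\gamma\}.
\end{align*}
The quantity $L$ belonging to this bandwidth satisfies $L\le\log(e+\log(2M)/x)\le1+\log(2M)/x$. Using $y^\gamma\le1+\gamma y$, we find that the corresponding $\rho$ obeys
\begin{align*}
n\rho^2=x(L+t)^\gamma\le x+xL+\gamma xt\le2\Gamma+\log(2M)+t\lesssim\Gamma+t.
\end{align*}
Thus $\rho\lesssim\rho_3$, and in particular $\rho\le1$ if $\rho_3$ is small. Lemma \ref{lem:sparse} completes the proof of \eqref{eq:det}.
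\end{proof}

\paragraph{A single sample.} Splitting requires $n\ge2$. For $n=1$ we can still remove the bandedness requirement of Theorem \ref{thm:old}, by letting the threshold depend on the diagonal.

\begin{proposition}\label{prop:one}
Let $n\ge1$ and let $\X$ be as in Theorem \ref{thm:upper}. Put $x_k=t+3\log(2\min\{k,p+1-k\})$ and $\lambda_k=CK^2\phi(x_k/(nk))$, with $C$ sufficiently large. Form the diagonal averages of all samples, keep the $k$-th one if $k\in D$ and its modulus exceeds $2\lambda_k$, and call the resulting Toeplitz matrix $\hat\bS$. If $\mathbb B_{w_0}(\bS)\in\mathcal U(q,s,w)$, then with probability at least $1-e^{-t}$,
\begin{align*}
\|\hat\bS-\mathbb B_{w_0}(\bS)\|\lesssim K^2s\Big(\frac{\log(2N)+t}{nm}\Big)^{\frac{1-q}2}.
\end{align*}
\end{proposition}

\begin{proof}
The tail bound in \eqref{eq:single} also holds for the full sample, and $\sum_k2e^{-x_k}\le e^{-t}$. So with the stated probability the $k$-th average is accurate up to $\lambda_k$ for all $k$. The error after thresholding is then at most $3\min\{|\theta_k|,\lambda_k\}$ for each $k\in D$. Let $\tau^2=(\log(2N)+t)/(nm)$. For $k\ge m$ we have $x_k/(nk)\lesssim\tau^2$. Together with $|\theta_k|\le2$, this gives $\min\{|\theta_k|,\lambda_k\}\lesssim\min\{|\theta_k|,\tau\}\le\tau^{1-q}|\theta_k|^q$. It remains to sum over $k\in D$.
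\end{proof}

After the final operation of step (iv), this bound matches the lower bound below whenever $s\ge2$ and $\kappa\le N^{1/2-\varepsilon}$, for fixed $\varepsilon$ and $t$. For $n=1$ we do not claim the exact rate outside this range.

\section{Limits of estimation}\label{sec:lower}

We now show that no estimator improves on $\Psi_0$, even if the samples are Gaussian and all parameters are known.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $K>0$, $q\in[0,1)$, $s\ge2$, and $w\in[p-1]$. Every estimator $\hat\bS$ based on $n$ independent samples of $\mathcal N(\boldsymbol 0,\bS)$ satisfies
\begin{align*}
\sup_{\bS}\ \Pr\big[\|\hat\bS-\bS\|\ge cK^2\Psi_0(q,s,w)\big]\ge\frac14,
\end{align*}
where the supremum runs over all positive definite $\bS\in\mathcal U(q,s,w)$ with $2\|\bS\|\le K^2$.
\end{theorem}

Let $\mathcal P(q,s,w)$ consist of all mean-zero distributions that have the convex concentration property with constant $K$ and a covariance matrix in $\mathcal U(q,s,w)$. Theorem \ref{thm:upper}, with $t=1$ and $w_0=w$, and Theorem \ref{thm:lower} together give
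\begin{align*}
\inf_{\hat\bS}\ \sup_{\mathcal P(q,s,w)}\E\|\hat\bS-\bS\|\simeq K^2\,\Psi_0(q,s,w)
\end{align*}
for all $n\ge2$, $s\ge2$, $q\in[0,1)$, and $w\in[p-1]$. No relation between the parameters is required, and the constants do not depend on $q$.

The proof uses the second moment method for a randomly placed support, in the tradition of \cite{IS,CL,CCT}. Two additions are needed. We modulate the perturbation by a random frequency, which allows the second moment to grow like a small power of the support size. We also condition the support to have few additive relations, which controls the non-linear part of the Gaussian likelihood even for perturbations of constant norm.

For $M\in[p-1]$, put $N_M=\min\{M,p-M\}$ and $\mathcal I_M=\{M,\dots,M+N_M-1\}$. All elements of $\mathcal I_M$ are smaller than both $2M$ and $p$.

\begin{lemma}\label{lem:lower}
There is an absolute constant $c_0>0$ with the following property. Let $M\in[p-1]$, $h\in[N_M]$, and $\mu>0$ satisfy
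\begin{align*}
\mu h\le\frac14,\qquad nM\mu^2\le c_0\log\Big(1+\frac{N_M\log(2N_M)}{h^2}\Big).
\end{align*}
Let $\mathcal Z$ be the set of vectors supported on at most $h$ elements of $\mathcal I_M$, with entries in $[-\mu,\mu]$. Every estimator $\hat\A$ based on $n$ independent samples of $\mathcal N(\boldsymbol 0,\mathbf I+\T(\z))$ satisfies
\begin{align*}
\sup_{\z\in\mathcal Z}\ \Pr\big[\|\hat\A-\T(\z)\|>\mu h/32\big]\ge\frac14.
\end{align*}
\end{lemma}

\begin{proof}
In this proof we abbreviate $N=N_M$. Note that $\|\T(\z)\|\le1/2$ on $\mathcal Z$. Put
\begin{align*}
\lambda=2nM\mu^2,\qquad\delta=\frac{h^2}N(e^\lambda-1).
\end{align*}
Let $\eta\in(0,1/2]$ be an absolute constant, to be fixed at the end. Distinguishing $h\ge N^{1/4}$ from $h<N^{1/4}$, one sees that
\begin{align*}
\log\big(1+N\log(2N)/h^2\big)\lesssim\log\big(1+N\log(2h)/h^2\big).
\end{align*}
Since $(1+y)^\varepsilon-1\le\varepsilon y$ for $\varepsilon\in[0,1]$, a sufficiently small $c_0=c_0(\eta)$ ensures
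\begin{align}\label{eq:delta}
401\,\delta\le\eta\log(2h).
\end{align}

\emph{Step 1: The prior.} For $S\subset\mathcal I_M$, let $\mathcal E(S)$ be the number of solutions of $k_1+k_2=k_3+k_4$ in $S^4$. Take $S$ uniformly distributed among the subsets of size $h$. At most $2h^2$ solutions in $S^4$ have $\{k_1,k_2\}=\{k_3,k_4\}$. All other solutions in $\mathcal I_M^4$ have three or four distinct entries, and there are at most $2N^2$ and $N^3$ of these, respectively. A fixed set of $i$ elements lies in $S$ with probability at most $(h/N)^i$. Hence $\E\,\mathcal E(S)\le4h^2+h^4/N$. Let $\pi$ be the law of $S$ conditioned on
\begin{align}\label{eq:energy}
\mathcal E(S)\le10(4h^2+h^4/N),
\end{align}
an event of probability at least $9/10$.

For $\omega\in\R$, define $\z^{\omega,S}\in\mathcal Z$ by $z^{\omega,S}_k=\mu\cos((p-k)\omega)$ for $k\in S$ and $z^{\omega,S}_k=0$ otherwise. Let $P_\omega$ be the joint law of the $n$ samples when $\z=\z^{\omega,S}$ and $S\sim\pi$. Let $P_*$ be their law when $\z=\boldsymbol 0$.

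\emph{Step 2: The second moment.} We claim that for every $\omega$,
\begin{align}\label{eq:chi}
\int\Big(\frac{dP_\omega}{dP_*}\Big)^2dP_*\le\frac54(2h)^\eta.
\end{align}
Let $S,S'\sim\pi$ be independent, and put $\A=\T(\z^{\omega,S})$ and $\A'=\T(\z^{\omega,S'})$. A standard Gaussian integration, cf.\ \cite{CZ}, shows that the left-hand side of \eqref{eq:chi} equals $\E\det(\mathbf I-\A\A')^{-n/2}$. As $\|\A\A'\|\le1/4$, we have $|\tr((\A\A')^i)|\le4^{2-i}\|\A\A'\|_F^2$ for $i\ge2$. Therefore
\begin{align*}
-\log\det(\mathbf I-\A\A')=\sum_{i\ge1}\frac{\tr((\A\A')^i)}i\le\tr(\A\A')+\|\A\A'\|_F^2.
\end{align*}
The linear term satisfies
\begin{align*}
\frac n2\tr(\A\A')=n\sum_kk\,z_k^{\omega,S}z_k^{\omega,S'}\le\lambda|S\cap S'|.
\end{align*}
For the quadratic term, write $\z=\z^{\omega,S}$, so that $\A=\mathbf U(\z)+\mathbf U(\z)^\top$. The triangle inequality for the Schatten $4$-norm gives
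\begin{align*}
\tr(\A^4)\le16\,\tr(\mathbf H(\z)^4)=16\sum_{a_1,\dots,a_4}z_{a_1+a_2-1}\,z_{a_2+a_3-1}\,z_{a_3+a_4-1}\,z_{a_4+a_1-1}.
\end{align*}
In a non-zero term the four subscripts lie in $S$, and the first and third have the same sum as the second and fourth. These subscripts and $a_1<2M$ determine the term. Thus $\tr(\A^4)\le32M\mu^4\mathcal E(S)$, and likewise for $\A'$. With \eqref{eq:energy} we obtain
\begin{align*}
\frac n2\|\A\A'\|_F^2\le\frac n2\sqrt{\tr(\A^4)\,\tr(\A'^4)}\le80\lambda\mu^2\Big(4h^2+\frac{h^4}N\Big)\le400\,\delta.
\end{align*}
The last step uses $\lambda\mu^2h^2=\lambda^2h^2/(2nM)\le\delta$ and $\lambda\mu^2h^4/N\le\lambda h^2/N\le\delta$.

For independent uniform subsets, without the conditioning,
\begin{align*}
\E e^{\lambda|S\cap S'|}=\E\sum_{F\subset S\cap S'}(e^\lambda-1)^{|F|}\le\Big(1+\frac hN(e^\lambda-1)\Big)^h\le e^\delta.
\end{align*}
The conditioning costs at most a factor $(10/9)^2\le5/4$. The second moment is thus at most $\frac54e^{401\delta}$, and \eqref{eq:chi} follows from \eqref{eq:delta}.

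\emph{Step 3: Test vectors.} Let $Y=\{a\in[p]\colon a\le2M\text{ or }a>p-2M\}$, so that $|Y|=\min\{p,4M\}$. Every diagonal of length $k\in\mathcal I_M$ lies in $Y\times Y$. Let $\z$ be supported in $\mathcal I_M$. The quadratic form of $\T(\z)$ at the unit vector with entries $|Y|^{-1/2}e^{\mathrm ia\omega}$, $a\in Y$, equals
\begin{align*}
F_\z(\omega)=\sum_{k\in\mathcal I_M}\frac{2k}{|Y|}\,z_k\cos((p-k)\omega).
\end{align*}
Hence $|F_\z(\omega)|\le\|\T(\z)\|$. The weights $2k/|Y|$ lie in $[1/2,2]$.

Let $\omega$ be uniformly distributed on a period. By orthogonality of the cosines, $\E F_\z(\omega)^2\le2\mu^2h$ for each fixed $\z\in\mathcal Z$. Also by orthogonality, for fixed $S$ the sum $\sum_{k\in S}\cos^2((p-k)\omega)$ has mean $h/2$ and variance $h/8$. The inequalities of Markov and Chebyshev yield
\begin{align}\label{eq:peaks}
\Pr\Big[F_\z(\omega)\ge\frac{\mu h}{16}\Big]\le\frac{512}h,\qquad\Pr\Big[F_{\z^{\omega,S}}(\omega)<\frac{\mu h}8\Big]\le\frac2h.
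\end{align}

\emph{Step 4: Large $h$.} Given $\hat\A$, define the set of frequencies
\begin{align*}
\Omega(\hat\A)=\Big\{\omega\colon\text{ some }\z\in\mathcal Z\text{ has }\|\hat\A-\T(\z)\|\le\frac{\mu h}{32}\text{ and }F_\z(\omega)\ge\frac{\mu h}8\Big\}.
\end{align*}
The relation $\omega\in\Omega(\hat\A)$ is closed, and so measurable, because $\mathcal Z$ is compact. If the set is not empty, fix one $\z^0\in\mathcal Z$ with $\|\hat\A-\T(\z^0)\|\le\mu h/32$. Then $F_{\z^0}\ge\mu h/16$ on all of $\Omega(\hat\A)$. By \eqref{eq:peaks}, this set always has normalized measure at most $512/h$.

Now draw $\omega$ uniformly, draw $S\sim\pi$ independently, and sample with $\z=\z^{\omega,S}$. We compare this with the experiment in which the samples have law $P_*$ and are independent of $\omega$. There, the event $\omega\in\Omega(\hat\A)$ has probability at most $512/h$. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, its probability in the actual experiment is at most $\sqrt{640(2h)^\eta/h}$. Using \eqref{eq:peaks} again and $\eta\le1/2$, we conclude that
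\begin{align*}
\Pr\Big[\|\hat\A-\T(\z^{\omega,S})\|\le\frac{\mu h}{32}\Big]\le\frac2h+\sqrt{\frac{640\sqrt{2h}}h}.
\end{align*}
The right-hand side is at most $1/2$ for all $h\ge h_0$, where $h_0$ is absolute and does not depend on $\eta$. This proves the lemma for $h\ge h_0$.

\emph{Step 5: Small $h$.} Fix $\eta$ so small that $(2h_0)^\eta\le8/5$. For $h<h_0$ take $\omega=0$. By \eqref{eq:chi}, the $\chi^2$-divergence of $P_0$ from $P_*$ is at most $1$, so their total variation distance is at most $1/2$. The test that rejects $P_*$ when $\|\hat\A\|>\mu h/4$ must therefore err with probability at least $1/4$ under one of the two laws. Since $\|\T(\z^{0,S})\|\ge F_{\z^{0,S}}(0)\ge\mu h/2$ for all $S$, each such error forces an estimation error of at least $\mu h/4$.
\end{proof}

It remains to choose the length $M$ of the perturbed diagonals, their number $h$, and the amplitude $\mu$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
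Let $K=1$. Call a triple $(M,h,\mu)$ \emph{admissible} if $m\le M\le p-1$, $h\in[N_M]$,
\begin{align*}
h\mu^q\le\frac s2,\qquad\text{and}\qquad nM\mu^2\le2\log\Big(1+\frac{N_M\log(2N_M)}{h^2}\Big).
\end{align*}
Given such a triple, Lemma \ref{lem:lower} applies with $\min\{c\mu,1/(4h)\}$ in place of $\mu$, for a small $c\le1$. The corresponding matrices $\bS=(\mathbf I+\T(\z))/4$ are positive definite with $2\|\bS\|\le1$. They lie in $\mathcal U(q,s,w)$ because $1+h\mu^q\le s$. We thus obtain the claimed lower bound with $\min\{1,\mu h\}$ in place of $\Psi_0$. It suffices to find an admissible triple with $\mu h\gtrsim\Psi_0$. Note that $\kappa=s(nm)^{q/2}\ge2$.

\emph{Case 1: $\kappa^2\le N\log(2N)$.} Take
\begin{align*}
M=m,\qquad\mu=\sqrt{\frac L{2nm}},\qquad h=\Big\lfloor\frac{s\mu^{-q}}2\Big\rfloor.
\end{align*}
Then $N_M=N$. From $\log(2N)\le N$ we get $\kappa\le N$ and $L\le2N\le2m$. Hence $\mu\le1$ and $h\ge1$. Moreover, $L\ge1$ gives $h\le\kappa\le N$. The number $x=N\log(2N)/h^2$ is at least $1$, so
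\begin{align*}
nM\mu^2=\tfrac12L\le\tfrac12\log(e+x)\le\log(1+x).
\end{align*}
The triple is admissible, and $\mu h\ge s\mu^{1-q}/4\gtrsim s(L/(nm))^{(1-q)/2}\ge\Psi_0$.

\emph{Case 2: $\kappa^2>N\log(2N)$.} Suppose that $M\in\{m,\dots,p-1\}$ satisfies
\begin{align}\label{eq:dense}
N_M\log(2N_M)\le s^2(nM)^q.
\end{align}
Take $\mu=(nM)^{-1/2}$ and $h=\max\{1,\lfloor\frac12\sqrt{N_M\log(2N_M)}\rfloor\}$. Then $h\le N_M$, and $h\mu^q\le s/2$ by \eqref{eq:dense} and $s\ge2$. Furthermore, $N_M\log(2N_M)/h^2\ge\log2$ and $nM\mu^2=1\le2\log(1+\log2)$. So the triple is admissible, and
\begin{align}\label{eq:denseLB}
\mu h\ge\frac14\sqrt{\frac{N_M\log(2N_M)}{nM}}.
\end{align}
In the present case $M=m$ satisfies \eqref{eq:dense}. If $w\le m$, then $N_m=w$, and \eqref{eq:denseLB} gives $\mu h\gtrsim\sqrt{w\log(2w)/(np)}\ge\Psi_0$.

Finally, let $w>m$. Put $\gamma=1-q$, $r=s^2n^q\ge4$, and
\begin{align*}
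M'=\min\big\{\lfloor p/2\rfloor,\lfloor e^{\Gamma/2}\rfloor\big\},\qquad M=\max\{m,M'\}.
\end{align*}
Then $M\le p/2$ and $N_M=M$. By concavity, $\Gamma\ge\log(1+r)\ge2\log2$. Together with $\log(1+y)\le y/\sqrt{1+y}$, this yields
\begin{align*}
(M')^\gamma\log(2M')\le e^{\gamma\Gamma/2}\,\Gamma=\frac{\sqrt{1+\gamma r}\,\log(1+\gamma r)}\gamma\le r.
\end{align*}
So \eqref{eq:dense} holds whether $M=m$ or $M=M'$. Since $2M\ge\min\{w,e^{\Gamma/2}\}$ and $w\ge2$, the bound \eqref{eq:denseLB} becomes
\begin{align*}
\mu h\ge\frac14\sqrt{\frac{\log(2M)}n}\gtrsim\sqrt{\frac{\min\{\log(2w),\Gamma\}}n}\ge\Psi_0.
\end{align*}
This completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ada} R.~Adamczak, ``A note on the Hanson--Wright inequality for random vectors with dependencies,'' \emph{Electron. Commun. Probab.}, vol.~20, no.~72, 2015. Numbering as in arXiv:1409.8457.

\bibitem{BBS} N.~Bettache, C.~Butucea, and M.~Sorba, ``Fast non-asymptotic testing and support recovery for large sparse Toeplitz covariance matrices,'' arXiv:2102.06817, 2021.

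\bibitem{BL} P.~J. Bickel and E.~Levina, ``Covariance regularization by thresholding,'' \emph{Ann. Statist.}, vol.~36, 2008.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{CL} T.~T. Cai and M.~G. Low, ``Minimax estimation of linear functionals over nonconvex parameter spaces,'' \emph{Ann. Statist.}, vol.~32, 2004.

\bibitem{CRZ} T.~T. Cai, Z.~Ren, and H.~H. Zhou, ``Optimal rates of convergence for estimating Toeplitz covariance matrices,'' \emph{Probab. Theory Related Fields}, vol.~156, 2013.

\bibitem{CZ} T.~T. Cai and H.~H. Zhou, ``Optimal rates of convergence for sparse covariance matrix estimation,'' \emph{Ann. Statist.}, vol.~40, 2012.

\bibitem{CCT} O.~Collier, L.~Comminges, and A.~B. Tsybakov, ``Minimax estimation of linear and quadratic functionals on sparsity classes,'' \emph{Ann. Statist.}, vol.~45, 2017.

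\bibitem{CCT2} O.~Collier, L.~Comminges, and A.~B. Tsybakov, ``On estimation of nonsmooth functionals of sparse normal means,'' arXiv:1805.10791, 2018.

\bibitem{CCTV} O.~Collier, L.~Comminges, A.~B. Tsybakov, and N.~Verzelen, ``Optimal adaptive estimation of linear functionals under sparsity,'' \emph{Ann. Statist.}, vol.~46, 2018.

\bibitem{GL} A.~Goldenshluger and O.~Lepski, ``Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality,'' \emph{Ann. Statist.}, vol.~39, 2011.

\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{KR} M.~Kabanava and H.~Rauhut, ``Masked Toeplitz covariance estimation,'' arXiv:1709.09377, 2017.

\bibitem{KK} K.~Klockmann and T.~Krivobokova, ``Efficient nonparametric estimation of Toeplitz covariance matrices,'' arXiv:2303.10018, 2023.

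\bibitem{MYDRC} J.~Maly, T.~Yang, S.~Dirksen, H.~Rauhut, and G.~Caire, ``New challenges in covariance estimation: multiple structures and coarse quantization,'' arXiv:2106.06190, 2021.

\bibitem{NP} A.~Nishry and E.~Paquette, ``Gaussian analytic functions of bounded mean oscillation,'' arXiv:2002.00804, 2020.

\bibitem{Sledd} W.~T. Sledd, ``Random series which are BMO or Bloch,'' \emph{Michigan Math. J.}, vol.~28, 1981.

\bibitem{XW} H.~Xiao and W.~B. Wu, ``Covariance matrix estimation for stationary time series,'' \emph{Ann. Statist.}, vol.~40, 2012.

\bibitem{XY} H.~Xu and Z.~Yang, ``Bit efficient Toeplitz covariance estimation,'' arXiv:2412.12678, 2024.

\end{thebibliography}

\end{document}
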